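# Predicting the Agreement of the Two-Stage Distributed Simplex is PSPACE-Complete with a Master Program of Constant Size

Claude

*Autonomous unpublished manuscript*

Abstract— **In the Two-Stage Distributed Simplex of Bürger, Notarstefano and Allgöwer, agents generate columns from private polyhedra and exchange bases until they agree on one optimal solution of a linear program. We prove that predicting this solution is PSPACE-complete, already for 20 agents on a directed ring with 12 coupling constraints and data encoded in binary. On the same ring, some programs with $O(n)$ variables and constraints need more than $2^n$ rounds. Both lower bounds hold for every message timing and every tie-breaking rule, even if the agents never discard a column.**

## I. Introduction

Networked agents that share a resource often face several equally cheap allocations. Which one is implemented matters to the individual agents, and the choice is made by the algorithm they run.

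For linear programs with explicitly listed data, constraints consensus [3] and the Distributed Simplex [2] make this choice lexicographically. The Two-Stage Distributed Simplex [1] handles private polyhedra through Dantzig-Wolfe column generation [4]; see [5], [6] for later methods. Its authors prove agreement on an optimal basis in finite time. They also observe that this basis is not easily predicted, because the columns that get discarded depend on the communication. One may hope to strengthen their theorem by a description of the outcome and a polynomial time bound, at least for few agents and few coupling constraints.

The closest earlier work concerns the centralized simplex method. Following Disser and Skutella [7] and Adler, Papadimitriou and Rubinstein [8], Fearnley and Savani [9] proved that predicting Dantzig's rule from a given basis is PSPACE-complete. Disser and Mosis [10] recently transferred such hardness to Wolfe's method. These constructions need a growing number of rows, since an explicit program with a fixed number of rows has polynomially many bases. The iteration bounds of Klein and Young [11] for Dantzig-Wolfe methods also need many rows. Hardness results for general asynchronous dynamics appear in [12].

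We prove PSPACE-completeness and an exponential time bound for a master program with only 32 rows, started from the usual big-M basis. The entire state of a polynomial-space computation is carried by one price, which makes an agent generate the column that encodes the next state. Neither asynchrony nor the loss of columns is needed for this.

§ II fixes the model and § III prepares the local polytopes. § IV contains the construction, the main theorem and a discussion of its scope.

## II. Problem Statement

### A. Distributed Linear Programs

We consider $N$ agents and the program

$$OP:\qquad \phi^*=\min\Big\{\sum_i c_i^Tx_i \;:\; \sum_i A_ix_i=b_0,\ x_i\in\mathcal X_i\Big\},$$

where $b_0\in\mathbb R^d_{\ge0}$ and the pointed polyhedra $\mathcal X_i$ are given by inequalities. All data are rational and encoded in binary.

The master program $MP$ has $d$ coupling rows and $N$ convexity rows. Each extreme point or extreme ray $x$ of $\mathcal X_i$ gives a column with cost $c_i^Tx$ and coupling part $A_ix$. An extreme point also has a one in convexity row $i$. We call the variable of a column its *weight*.

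A basis determines multipliers $(y,\pi)$. The reduced cost is $(c_i-A_i^Ty)^Tx-\pi_i$ for a point and $(c_i-A_i^Ty)^Tx$ for a ray. The subproblem $SP_i$ minimizes $(c_i-A_i^Ty)^Tx$ over $\mathcal X_i$.

### B. Communication Network and Distributed Algorithm

**Definition 2.1 (Execution):** Each agent keeps a *pool* of columns that contains its basis. Initially both consist of the $d+N$ artificial unit columns of cost $M$. In an *update*, the agent adds the newly received columns to its pool and performs two stages.

> (S-I) It computes an optimal basis of the pool, that is, a feasible basis at which no pool column has negative reduced cost.
>
> (S-II) It solves $SP_i$ and obtains an optimal extreme point or, if $SP_i$ is unbounded, an extreme ray of negative reduced cost. If the reduced cost is negative, it adds the column to the pool and recomputes an optimal basis.

Stage (S-II) may be repeated, and nonbasic columns may be discarded at any point after (S-I). Between updates, the agent may send the non-artificial columns of its basis to its out-neighbors. Update times, message delays and tie-breaking are arbitrary. □

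An execution is *synchronous* if in every round all agents send and then update. The algorithm of [1] is the case in which (S-II) is performed once, all nonbasic columns are discarded, and lexicographic pivot rules are used. Theorem 4.4 of [1] states that its agents agree on an optimal basis in finite time, provided that $OP$ has a finite optimum and the network is periodically strongly connected.

**Definition 2.2 (Prediction problem):** Fix a deterministic polynomial-space implementation of the local computations of [1]. The input is a program $OP$ with a finite optimum, a sufficiently large $M$, a strongly connected digraph, and one decision variable. The question is whether this variable is positive in the solution agreed on in the synchronous execution. □

## III. A Review on Circuits and Deformed Cubes

### A. Circuit Iteration

Let $C:\{0,1\}^n\to\{0,1\}^n$, $n\geq 1$, be a Boolean circuit. Put $J=2^n$, and let $\sigma_j\in\{0,\dots,J-1\}$ be the integer encoded by $C^j(0)$. Deciding whether $\sigma_J\ge J/2$ is PSPACE-complete; compare [9]. Indeed, $C$ can perform one step of a space-bounded machine, where $0$ encodes the initial configuration, halting configurations are fixed points, and the leading bit marks acceptance.

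### B. Selecting an Extreme Point by a Price

The next lemma combines two known devices. The first is a Klee-Minty cube [13] whose vertices are placed on a parabola by reflections, as in [14], [15]. The second is the linear encoding of logic gates, which goes back to [16].

**Lemma 3.1:** Let $F:\{0,1\}^\nu\to\{0,1\}^\nu$ be a circuit. Let $K(x)=\sum_i\omega_ix_i$, with positive rationals $\omega_i>\sum_{l<i}\omega_l$. One can compute in polynomial time a polytope $Q$ with $O(\nu+|F|)$ variables and inequalities, linear forms $k,q,f$, and $\eta_0>0$ with the following property. For every $x\in\{0,1\}^\nu$ there is a vertex of $Q$ at which

$$(k,q,f)=\big(K(x),\,K(x)^2,\,K(F(x))\big),$$

and this vertex is the unique maximizer of $2K(x)k-q+\zeta f$ over $Q$ whenever $|\zeta|\le\eta_0$. □

*Proof:* Let $S_i=\omega_1+\dots+\omega_i$ and $\mu=\min_i(S_i-2S_{i-1})>0$. Take variables $t_1,\dots,t_\nu$ with partial sums $k_i$, subject to

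$$t_i\ge0,\qquad \bar t_i:=S_i-2k_{i-1}-t_i\ge0 .$$

Put $k=k_\nu$ and $q=\sum_iS_it_i$. We have $0\le k_i\le S_i$, and hence $t_i+\bar t_i\ge\mu$. The vertices of this cube therefore correspond to the choices of one tight inequality for each $i$.

Write $g_i=0$ if $t_i=0$, and $g_i=1$ if $\bar t_i=0$. In the first case $k_i=k_{i-1}$, and in the second $k_i=S_i-k_{i-1}$. In both cases $k_i^2-k_{i-1}^2=S_it_i$, so $q=k^2$ at every vertex. Subtracting from $S_i$ complements the first $i$ bits. Thus $k=K(x)$, where $x_l=g_l\oplus\dots\oplus g_\nu$. The map $g\mapsto x$ is a bijection and $K$ is injective. Hence the vertex belonging to $x$ is the unique maximizer of $2K(x)k-q$.

Now add variables $g_i\in[0,1]$ with $\mu g_i\le t_i$ and $\mu(1-g_i)\le\bar t_i$. Express the map $g\mapsto F(x)$ by NAND gates. For a gate with inputs $e_1,e_2$, add a variable $e\in[0,1]$ with $e\ge1-e_1$, $e\ge1-e_2$ and $e\le2-e_1-e_2$. This defines $Q$. Let $f$ be the $\omega$-weighted sum of the outputs.

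Above each vertex of the cube lies exactly one point of $Q$, and it carries the correct truth values. This proves the claim for $\zeta=0$. All vertices of $Q$ have polynomial encoding length. So every other vertex is worse by at least $2^{-\mathrm{poly}}$, uniformly in $x$. Since $0\le f\le S_\nu$, a suitable $\eta_0$ can be computed. ■

Put $L=200J$. We apply the lemma to the circuit that applies $C$ to $n$ state bits and increments a counter of $n+2$ bits. The state bits get the weights $2^{l-1}/(JL)$ and the counter bits get the weights $3\cdot2^{l-1}$. Along the orbit of zero we obtain the numbers

$$K_j=3j+\frac{\sigma_j}{JL},\qquad 0\le j\le J+2 .$$

They satisfy

$$K_0=0,\qquad |K_{j}-K_{j-1}-3|<1/L,\qquad K_j+1\le L/20. \tag{1}$$

For $j\le J+1$, let $\xi_j$ be the corresponding vertex, with $(k,q,f)=(K_j,K_j^2,K_{j+1})$. Finally, put $\eta=\min\{\eta_0,1/L\}$ and $\varepsilon=\eta/L^3$.

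## IV. Hardness of the Two-Stage Distributed Simplex

### A. The Linear Program

We describe the program through the twelve *levels*

$$\ell=-y=(a,p,s,u_0,v_0,w_0,u_1,v_1,w_1,o,z,z').$$

**Definition 4.1 (Rule):** The *rule* $\ell_\alpha\ge\gamma+\beta^T\ell$, with *head* $\ell_\alpha$, is the column with cost $-\gamma$ and coupling part $e_\alpha-\beta$. □

Apart from the term $\pi_i$, the reduced cost of a rule is its slack. The artificial columns of the coupling rows are the rules $\ell_\alpha\ge-M$.

The triples $(u_r,v_r,w_r)$, $r\in\{0,1\}$, are called *registers*. Like the two circuit copies in [9], they take turns storing the state. A register is *read* through the forms

$$\tau_r=\frac{2u_r+v_r+w_r}{4L},\qquad \kappa_r=\frac{w_r-v_r}{2\eta}.$$

We also define

$$\Phi=a+\varepsilon s+\varepsilon^2p+\varepsilon^3\sum_{r}(2u_r+v_r+w_r)+z+z',\qquad \theta=3J+\frac{J-1}{2JL}.$$

The right-hand side $b_0>0$ is given by the identity $b_0^T\ell=\rho(\Phi+o)$, with $\rho>0$ fixed below.

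*Workers.* For $r\in\{0,1\}$ and $t\in\{1,\dots,8\}$, worker $8r+t$ owns the rule (R$t$):

$$
\begin{array}{ll}
\text{(R1)}& a\ge\tau_r\\
\text{(R2)}& p\ge2\kappa_r\\
\text{(R3)}& s\ge1+2(\tau_r-a)\\
\text{(R4)}& u_{1-r}\ge kp-qs\\
\text{(R5)}& a\ge\tau_r+1\\
\text{(R6)}& p\ge L(\tau_r+3-a)-2\kappa_r\\
\text{(R7)}& v_{1-r}\ge k(2L-p)+qs-\eta f\\
\text{(R8)}& w_{1-r}\ge k(2L-p)+qs+\eta f .
\end{array}
$$

Here (R4), (R7) and (R8) are families of *register rules*, with $k,q,f$ evaluated at a point $\xi\in Q$. Their six owners are called *writers*. A writer has the polytope

$$\mathcal X_i=\{(\lambda,\lambda\xi):0\le\lambda\le1,\ \xi\in Q\},$$

described by homogenizing the inequalities of $Q$. The point $(\lambda,\lambda\xi)$ is mapped linearly to $\lambda$ times the rule for $\xi$. The origin gives the writer's *idle column*.

The other ten workers have $\mathcal X_i=\mathbb R^2_{\ge0}$. One ray is the worker's rule. The other is a *seed*, with one of the following ten seeds assigned to each of these workers:

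$$a\ge-1,\quad p\ge-L,\quad s\ge-6,\quad o\ge0,\quad u_r\ge0,\quad v_r\ge-\eta K_1,\quad w_r\ge\eta K_1 .$$

*Further agents.* Four more agents have $\mathcal X_i=\mathbb R_{\ge0}$. Agent $E$ owns the seed $z'\ge0$. Agent $G$ owns the *gate* $z\ge2z'$. Two identical *suppliers* $P_1,P_2$ each own the supply rule $o\ge\Phi-\theta$.

*Network.* The twenty agents form the directed ring

$$G\to E\to1\to P_1\to2\to3\to4\to5\to P_2\to6\to\dots\to16\to G .$$

*Constants.* Choose $H$ larger than $1+|\gamma|+\|\beta\|_1$ for the supply rule and for all rules (R1)–(R8), for all $\xi\in Q$. Then **add the term $Hz$ to the right-hand side of each of these rules**. This term disables them during the start-up.

There is a vector $\ell^*\ge0$ at which every rule has slack at least one. To find it, set $z'=1$, $z=3$, $p=s=0$, $u_r=w_r=Y$ and $v_r=Y+\eta(3H+1)$. Then choose $Y$, $a$ and $o$ sufficiently large, in this order. Put $\rho=1/(3+(\Phi+o)(\ell^*))$.

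Consider nonnegative weights of cost $\phi$ that satisfy the coupling rows. Summing the weighted slacks at $\ell^*$ gives

$$\text{total weight of non-idle columns}\ \le\ \phi+b_0^T\ell^*\ <\ 1\qquad\text{if }\phi\le2\rho. \tag{2}$$

The first inequality holds for every $\phi$, so no restricted master program is unbounded.

The convexity row of a non-writer meets only that agent's origin and its artificial column. These fourteen rows decouple from the rest and do not affect the reduced cost of any ray. We omit these rows and their columns, in (2) and from now on.

Finally, we take $M>L^2$ so large that optimal solutions of a pool give zero weight to artificial columns whenever the other columns of the pool admit a feasible solution. Such a restricted program has an optimal dual solution of polynomial encoding length. Hence all $M\ge M_0$ will do, for some $M_0$ of polynomial length. The whole construction takes polynomial time.

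### B. A Sequence of Bases

Let $\mathbb B_0$ consist of the eleven seeds, the gate and the six idle columns. For $1\le j\le J+1$ and $1\le t\le8$, we call $m=8(j-1)+t$ *step $t$ of phase $j$*. The set $\mathbb B_m$ arises from $\mathbb B_{m-1}$ by inserting (R$t$), with $r=(j-1)\bmod2$ and $\xi=\xi_j$, in place of the rule with the same head. The entering rule belongs to the worker whose number is congruent to $m$ modulo 16.

A column is *expired at $m$* if it is artificial, or if it is a seed or register rule that occurs in an earlier $\mathbb B_{m'}$ but not in $\mathbb B_m$. Expired columns stay expired.

For phase $j\ge2$, put

$$\delta=K_{j-1}-K_{j-2}-3,\qquad p^\circ=-2K_{j-1}-L\delta,\qquad s^\circ=-5-2\delta .$$

For phase 1, put $p^\circ=-L$ and $s^\circ=-6$.

| After step | $a$ | $p$ | $s$ |
|---|---|---|---|
| 1 | $K_{j-1}$ | $p^\circ$ | $s^\circ$ |
| 2 | $K_{j-1}$ | $2K_j$ | $s^\circ$ |
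| 3, 4 | $K_{j-1}$ | $2K_j$ | $1$ |
| 5 | $K_{j-1}+1$ | $2K_j$ | $-1$ |
| 6, 7, 8 | $K_{j-1}+1$ | $2L-2K_j$ | $-1$ |

Table I. Levels during phase $j$.

**Lemma 4.2 (Pivot sequence):** The following statements hold for $0\le m\le8J+8$.

(i) $\mathbb B_m$ is a nondegenerate feasible basis with $\pi=0$ and $o=z=z'=0$. For $m\ge1$ its levels are those of Table I. Its cost is $-\rho\Phi$, and $|\Phi-a|<1/(2JL)$.

(ii) For $m\ge1$, the entering rule has negative slack at $\mathbb B_{m-1}$, and the leaving rule has positive slack at $\mathbb B_m$. If a register rule enters, it is the unique member of its family with minimal slack, both at $\mathbb B_{m-1}$ and at $\mathbb B_m$.

(iii) Every column expired at $m$ has positive reduced cost at $\mathbb B_m$. □

*Proof:* *Levels.* We set the reduced costs of the columns of $\mathbb B_m$ to zero. This gives $\pi=0$ and $o=z=z'=0$. The register seeds then coincide with the register rules for $\xi_0$.

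Say that a register *holds $l$* if its three rules all belong to $\xi_l$. Its three equations then imply

$$\tau_r=K_l,\qquad \kappa_r=K_{l+1},$$

whatever $p$ and $s$ are. Throughout phase $j$, register $(j-1)\bmod2$ holds $j-1$. The other register holds $\max\{j-2,0\}$ before step 4, and no basic rule reads it from step 3 on.

The equations therefore determine first $a$, then $p$ and $s$, and then the six register levels. The solution is unique, so $\mathbb B_m$ is nonsingular. Substitution gives Table I, where for $j\geq2$ the values $p^\circ$ and $s^\circ$ come from the rules (R6) and (R3) of the preceding phase.

By (1) we have $|p|\le2L$ and $|s|\le6$, and all levels are at most $L^2$ in absolute value. Hence $|\Phi-a|\le7\varepsilon<1/(2JL)$.

*Weights.* Let $\rho\lambda_\alpha$ be the weight of the basic rule with head $\ell_\alpha$. Row $\alpha$ reads

$$\lambda_\alpha=b_{0,\alpha}/\rho+\sum_{\alpha'}\lambda_{\alpha'}\beta_{\alpha',\alpha},$$

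where $\beta_{\alpha',\alpha}$ is the coefficient of $\ell_\alpha$ on the right-hand side of the basic rule with head $\ell_{\alpha'}$.

In each of $\Phi$, $\tau_r$ and $\kappa_r$, the coefficient of $u_r$ is the sum of those of $v_r$ and $w_r$. Thus $\lambda_{u_r}=\lambda_{v_r}+\lambda_{w_r}$. Consequently, the three rules of a register that holds an index cancel in rows $p$ and $s$. At most one register holds no index. It is not read, so its values $\lambda$ are $(2\varepsilon^3,\varepsilon^3,\varepsilon^3)$. It follows that

$$|\lambda_s-\varepsilon|,\ |\lambda_p-\varepsilon^2|\le4L^2\varepsilon^3\le\varepsilon^2/2,\qquad \lambda_a\ge1-2\lambda_s-L\lambda_p\ge1/2 .$$

The only negative contribution to a register row comes from the term $\pm2\kappa_r$ in the rule for $p$. Its absolute value is at most $2\varepsilon^2/\eta=2\varepsilon/L^3$. By the order of steps 1–3, a register read by the rule for $p$ is also read by the rule for $a$ or for $s$. That rule contributes at least $\varepsilon/(4L)$ to each of the three rows. So all register weights are positive.

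Rows $o$, $z$ and $z'$ now give $\lambda_o=1$ and $\lambda_z,\lambda_{z'}\ge1$. The cost is $-b_0^T\ell=-\rho\Phi\le2\rho$. By (2), the idle columns have positive weight as well. This proves (i).

*Entering and leaving rules.* In steps 1, 2, 3, 5 and 6, the head strictly increases by Table I. The right-hand sides of the entering and the leaving rule keep their values. This gives (ii) for these steps.

In steps 4, 7 and 8, the levels $p$ and $s$ do not change, and the right-hand side of the family is $2K_jk-q+\zeta f$ with $\zeta\in\{0,\pm\eta\}$. By Lemma 3.1, its unique maximizer is $\xi_j$. The leaving rule belongs to some $\xi_l$ with $l<j$, so (ii) follows.

*Expired columns.* Artificial columns have positive reduced cost because $M>L^2$. The seeds for $a$, $p$ and $s$ have positive slack once they are replaced, by Table I.

Consider an expired register rule or register seed belonging to $\xi_{l'}$. The basic rule with the same head belongs to $\xi_l$, where $l'<l\le j$. Put $\Sigma=K_l+K_{l'}$ and $D=p-\Sigma s$. The slack of the expired rule is

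$$(K_l-K_{l'})\,D\qquad\text{or}\qquad (K_l-K_{l'})(2L-D)\pm\eta\,(K_{l+1}-K_{l'+1}).$$

By (1), it suffices to show $0<D\le2L-1$. Note that $2K_j-\Sigma\ge K_l-K_{l'}>2$.

- After step 1 we have $l\in\{j-2,j-1\}$ and $l\ge1$. Hence $j\geq2$, $K_l\ge3$, and
$$D\ge-2K_{j-1}-1+(5-2/L)K_l\ge3K_l-7-2(K_l+1)/L>0 .$$
- After steps 2–5 we have $D\ge2K_j-\Sigma>0$.
- After steps 1–5 we also have $D\le2K_j+6\Sigma<L$.
- After steps 6–8 we have $2L-D=2K_j-\Sigma\in(2,L)$.

This proves (iii). ■

In particular, $OP$ is feasible, and so it has a finite optimum.

### C. Behavior of the Algorithm

The agents could leave this sequence during the start-up, through outdated columns, or by generating an unintended column. We now show that none of this happens.

**Theorem 4.3 (Hardness with a constant-size master program):** Consider the program with $N=20$ and $d=12$ built from an $n$-bit circuit $C$, on the directed ring of § IV-A, with $M\ge M_0$. Every execution in the sense of Definition 2.1 has the following properties.

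(i) Whenever an agent holds an optimal basis of $MP$, the variables of $(P_1,P_2)$ take the values $(\rho,0)$ if $\sigma_J\ge J/2$, and $(0,\rho)$ otherwise.

(ii) Before any agent holds an optimal basis, there is a chain of more than $2^{n+3}$ messages, each sent after the preceding one was received.

(iii) We have $\phi^*<0$. If the execution is synchronous, then after $T$ rounds, $1\le T\le2^n$, every agent's basis has cost greater than $(T/2^n)\,\phi^*$.

The prediction problem is PSPACE-complete, even for $N=20$, $d=12$ and a directed ring. □

*Proof:* If $\sigma_J\ge J/2$, call $P_1$ the *winner* and put $m^*=8J+1$. Otherwise call $P_2$ the winner and put $m^*=8J+5$. The other supplier is the *loser*.

Let $\mathrm{pos}(i)=i$ for a worker. For any other agent, let $\mathrm{pos}(i)$ be the number of the last worker before it in the ring. All congruences are modulo 16.

The supply rule has slack $\theta-\Phi$ at $\mathbb B_m$. We have $|K_J-\theta|\ge1/(2JL)$, and $K_J>\theta$ exactly if $\sigma_J\ge J/2$. Lemma 4.2(i) therefore gives the following fact.

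> (∗) Let $P$ be a supplier, $m\le m^*$ and $m\equiv\mathrm{pos}(P)$. Its rule has negative slack at $\mathbb B_m$ if and only if $P$ is the winner and $m=m^*$.

Call a basis *early* if it consists of artificial columns, seeds and idle columns. Call it *late* if its cost is below $-\rho\theta$, the artificial columns have weight zero, and the winner's rule has weight $\rho$. We prove the following claims by induction over the updates.

- The loser never generates its rule.
- Between updates, agent $i$ holds an early basis, a late basis, or some $\mathbb B_m$ with $m\le m^*$ and $m\equiv\mathrm{pos}(i)$. The winner never holds $\mathbb B_{m^*}$ between updates.
- An update ends at least as far along the order "early, $\mathbb B_0,\mathbb B_1,\dots$, late" as every basis that the agent has held or received.

By the last claim, the pool at the start of (S-I) contains the non-artificial columns of a furthest basis that the agent has held or received. We distinguish three cases.

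*Case 1: the furthest basis is early.* The pool consists of unit columns, and (S-I) takes the cheapest one in each row. Hence $z=-M$, and all levels are at most $M$ in absolute value. By the choice of $H$, the rules (R1)–(R8) and the supply rules have positive slack. An agent other than $G$ thus generates its own seed or idle column if that is missing, and nothing else.

The gate has negative slack exactly if the seed $z'\ge0$ is present. This seed originates at $E$ and reaches $G$ only through all workers in turn. Each of them keeps the seeds and idle columns it receives and adds its own. So when $G$ first receives this seed, it has all the others and all idle columns. It generates the gate and obtains $\mathbb B_0$, which is the unique optimal basis of its pool by Lemma 4.2(i) and (iii).

*Case 2: the furthest basis is $\mathbb B_m$.* The rules other than seeds and register rules repeat with period 16. Hence every column of a basis $\mathbb B_{m'}$ with $m'\le m$ and $m'\equiv m$ lies in $\mathbb B_m$ or is expired at $m$. The same is true for the columns of early bases.

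Suppose first that $m\equiv\mathrm{pos}(i)$. A pool column outside $\mathbb B_m$ is then expired, or it is the rule that left at step $m$. By Lemma 4.2, $\mathbb B_m$ is the unique optimal basis of the pool. Agents other than suppliers find no improving column in (S-II). Indeed, their seeds are basic or expired, their other rays are basic, and a writer's family has minimal slack zero. By (∗), a supplier generates its rule exactly if it is the winner and $m=m^*$. That update is completed in Case 3.

Otherwise, $i$ is a worker and $m+1\equiv\mathrm{pos}(i)$. Here $m<m^*$, since $\mathbb B_{m^*}$ is sent only to the winner. Let $h$ be the rule that enters at step $m+1$. Every pool column other than $h$ lies in $\mathbb B_m$ or is expired at $m$.

If $h$ is not in the pool, then (S-I) returns $\mathbb B_m$, and (S-II) generates $h$ by Lemma 4.2(ii) and (iii). As soon as $h$ is in the pool, Lemma 4.2 shows that $\mathbb B_{m+1}$ is its unique optimal basis. As before, further applications of (S-II) add nothing.

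*Case 3: the furthest basis is late, or the winner has just generated its rule at $\mathbb B_{m^*}$.* The pool contains the winner's rule but not the loser's. Its non-artificial columns support a feasible solution of cost below $-\rho\theta$.

Consider any optimal basis of such a pool. The artificial columns have weight zero by the choice of $M$. The idle columns have positive weight by (2), so $\pi=0$. The gate and the seed $z'\ge0$ are the only non-artificial columns with a positive entry in rows $z$ and $z'$, respectively. They are therefore basic, and $z=z'=0$.

The bound on the cost and the nonnegative slack of the winner's rule now give

$$\Phi+o>\theta,\qquad o\ge\Phi-\theta .$$

Hence $o>0$, so the seed for $o$ is nonbasic. Row $o$ forces the winner's rule to have weight $\rho$, and the basis is late. The loser's rule is identical and has reduced cost zero, so it is not generated. The same argument applies after each application of (S-II). This completes the induction.

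Early bases have positive cost, because $z=-M$. By Lemma 4.2, the costs of $\mathbb B_0,\dots,\mathbb B_{m^*}$ strictly decrease, and the supply rule strictly improves $\mathbb B_{m^*}$. Thus $\phi^*<-\rho\theta<-3\rho J$, and an optimal basis held by an agent must be late. This proves (i).

For $m\ge1$, the basis $\mathbb B_m$ first appears only after its worker has received $\mathbb B_{m-1}$. A late basis first appears only after the winner has received $\mathbb B_{m^*}$. Since $m^*>8J$, this proves (ii).

After $T\le J$ synchronous rounds, every agent holds an early basis or some $\mathbb B_m$ with $m<T$. Lemma 4.2(i) gives $\Phi<m+1$ at $\mathbb B_m$, and the omitted rows add only nonnegative cost. So every cost exceeds $-\rho T$, which proves (iii).

By (i), asking for the variable of $P_1$ decides whether $\sigma_J\ge J/2$. The prediction problem is therefore PSPACE-hard. For membership, a configuration of the algorithm consists of $N$ bases and the points or rays generating them, and has polynomial size. The synchronous execution is deterministic and eventually stationary. It can thus be simulated in polynomial space for as many rounds as there are configurations. ■

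**Remark 4.4 (Size of the slow instances):** If $C$ is the identity, the program has $O(n)$ variables and local constraints, and its encoding length is polynomial in $n$. By (iii), even reaching half of the optimal value takes at least $2^{n-1}$ synchronous rounds. □

On the ring, the timing cannot change which supplier is chosen. With one more agent, it is hard to tell whether it can.

**Corollary 4.5 (Dependence on the timing):** For the algorithm of [1] with $N=21$ and $d=12$, on one fixed digraph, it is PSPACE-hard to decide whether the agreed value of a given variable depends on the transmission times. □

*Proof:* Add a third identical supplier $P_3$, with edges $5\to P_3\to6$, and consider the variable of $P_2$. If $\sigma_J\ge J/2$, the induction above applies with the losers $P_2$ and $P_3$. The agreed value is then always zero.

Otherwise, run the algorithm synchronously, except that worker 5 sends nothing to $P_3$ while it holds $\mathbb B_{8J+5}$. The induction applies with winner $P_2$, so the agreed value is $\rho$. The pause ends once a late basis has traveled around the ring, so periodic strong connectivity is preserved. Exchanging the roles of $P_2$ and $P_3$ gives the value zero. ■

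### D. Discussion

The Distributed Simplex [2] returns a lexicographically determined basis, and for fixed $d$ it has only polynomially many bases to visit. Theorem 4.3 shows how much changes when listed columns are replaced by subproblems. The finite-time guarantee of [1] cannot be improved to a bound polynomial in the encoding length, even with arbitrary dependence on $N$, $d$ and the network. Unless P = PSPACE, the agreed solution cannot be computed in polynomial time either, although some optimal solution can. Random delays, unlimited local memory and exhaustive local pricing do not help, since Definition 2.1 covers all three.

The construction exploits the absence of a common price. The writers of (R4) need $s=1$, while those of (R7) and (R8) need $s=-1$. At the opposite sign a writer would select an unintended column. Apart from the start-up, the directed ring keeps these prices from reaching it until the computation is over.

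The result concerns exact pricing and messages that consist of a basis. It is not a lower bound for arbitrary distributed algorithms. The proof uses directed communication and coefficients with polynomially many bits, and we do not claim that the constants 20 and 12 are minimal.

## V. Conclusions

Twenty agents running the Two-Stage Distributed Simplex on a directed ring with twelve coupling constraints can carry out any polynomial-space computation. Its answer determines which of two identical suppliers is used in the final solution. Predicting the agreement is therefore PSPACE-complete, and reaching it can take exponentially many rounds under every timing. We leave open whether prediction remains hard on undirected networks with $N$ and $d$ fixed, and what the smallest hard value of $d$ is.
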